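# Perturbed primal–dual proximal splitting and global optimality for quadratic generalized conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal–dual method of Clason, Mazurenko, and Valkonen for finite-dimensional saddle-point problems that are quadratic, possibly non-convex, in the primal variable, and smooth and concave in the dual variable. These include the Potts model without Huber regularization, rank-penalized approximation, and quadratically constrained quadratic programs. Suppose that some saddle point has a positive definite primal Hessian. We show that the method, with a random perturbation proportional to its residual, then converges with high probability to the *global* minimizer from any non-critical starting point. The primal step has to be small and the dual step much smaller, but inverse polynomial step lengths in the dimension, the initial distance, and the conditioning suffice. Conversely, for an anisotropic Potts problem without a saddle point, the unperturbed method with such steps converges from almost no starting point. For high-contrast piecewise constant $N\times N$ images with regular regions, Gaussian noise of variance $s^2$, and regularization parameter $\alpha\ge12s^2\log N$, the transition between the two cases is sharp and occurs at $\alpha\asymp s^2(\log N)^{3/2}$.

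## 1 Introduction

We consider non-smooth non-convex problems that can be written through generalized conjugation as
$$
\min_{x\in\mathbb R^n}J(x),\qquad J(x):=\sup_{y\in Y}L(x,y). \tag{1.1}
$$
Here $Y\subset\mathbb R^m$ is closed and convex, and $L$ is smooth, concave in $y$, and a polynomial of degree at most two in $x$. We assume no convexity in $x$, so $J$ may be discontinuous and have exponentially many local minimizers.

The leading example is the Potts model in the form introduced by Clason, Mazurenko, and Valkonen [1]. They proposed for it the *generalized primal–dual proximal splitting* (GPDPS) method and proved local convergence in the Huber-regularized case. We analyze their method with one added line.

> **Algorithm 1.1 (perturbed GPDPS).** Choose $(x^0,y^0)\in\mathbb R^n\times Y$ and $\tau,\sigma>0$. Let $\zeta^0,\zeta^1,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^n$. For $i=0,1,\dots$, set
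> $$
> \begin{aligned}
> \tilde x^{i+1}&:=x^i-\tau L_x(x^i,y^i),\\
> y^{i+1}&:=\operatorname{proj}_Y\big(y^i+\sigma L_y(2\tilde x^{i+1}-x^i,y^i)\big),\\
> x^{i+1}&:=\tilde x^{i+1}+r_i\zeta^i,\qquad r_i:=\|y^{i+1}-y^i\|+\sigma\|\tilde x^{i+1}-x^i\|.
> \end{aligned}
> $$

Taking $\zeta^i\equiv0$ gives the *unperturbed* method, which is GPDPS with over-relaxation parameter $1$; see Section 2.1. The residual $r_i$ vanishes exactly at critical points.

We call a saddle point of $L$ *strict* if $L_{xx}$ is positive definite there. Our results are as follows.

1. If a strict saddle point $(\hat x,\hat y)$ exists, $\tau$ is small, and $\sigma\le\tau^{20}$, then Algorithm 1.1 converges with high probability to the global minimizer $\hat x$ of $J$, from any non-critical starting point in a prescribed bounded set. The bounds on $1/\tau$ and on the number of iterations are polynomial (Theorem 6.1). This is the main result.
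2. With small dual steps, the only possible limits are approximate saddle points (Proposition 6.2, Theorem 6.3). For the anisotropic Potts model and almost every starting point, the unperturbed method with small enough dual steps thus either converges to a global minimizer or does not converge (Corollary 7.1).
3. For noisy piecewise constant images satisfying Assumption 7.2, saddle points of the Potts Lagrangian appear at a sharp threshold of order $s^2(\log N)^{3/2}$ (Theorem 7.3).

The proof of the main result uses two energies. While $L(\cdot,y^i)$ is nearly convex, the usual primal–dual energy decreases. Otherwise the primal iterate runs away exponentially fast. Far from $\hat x$, a second energy with *half* the primal weight decreases, whatever the Hessian $L_{xx}$ is. Each such excursion uses up a fixed share of the initial energy, so only boundedly many can occur.

The exponents in our step length conditions are not optimized, and we make no claim about practical efficiency. The experiments in [1] use $\sigma\gg\tau$, which Theorem 6.1 does not cover.

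**Related literature.** GPDPS extends the method of Chambolle and Pock [2]. Its non-convex analyses in [1, 3] are local, while [4, 5] treat bilinear couplings under overall convexity or weakened monotonicity. The literature on non-convex–concave problems usually makes the primal variable the slow one and obtains stationary points; see [6] and, for recent optimal complexity results, [7]. For the Potts model, stationarity says little, since every partition of the image gives a critical point.

Jin, Netrapalli, and Jordan [8] identified the stable points of gradient descent–ascent as the step ratio tends to infinity. Theorem 6.3 is a quantitative version of their observation, combined with the null set argument of [9, 10]. Results of this kind restrict the possible limits but do not give convergence.

For quadratically constrained problems, a strict saddle point exists when Shor's semidefinite relaxation [11] is exact with strict complementarity. Methods with optimal storage are known in this situation [12, 13], but they rely on eigenvalue computations. Online eigenvector iterations have also been used within semidefinite solvers [14]. The Burer–Monteiro factorization [15] generically has no spurious second-order critical points if the rank is of order $\sqrt m$ [16], and smaller ranks can fail even when the relaxation has a solution of rank one [17]. Theorem 6.1 shows that a single-loop gradient method in the *original* variables succeeds. We know of no earlier result of this kind.

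Our first energy adapts the coupling-corrected distances of [2, 3]. Lemma 5.1 uses the idea of coupled trajectories from [18]. The dual of the Potts Lagrangian is the analogue of the optimal perspective relaxation of [19]. Statistical guarantees for approximate Potts minimizers are given in [20]. The exponent $3/2$ comes from the matching theorem of Leighton and Shor [21], which we use in the Gaussian form of Ding and Wirth [22].

**Organization.** Section 2 describes examples, and Section 3 fixes notation and assumptions. Section 4 derives the energy estimates, and Section 5 bounds the time spent in non-convex regions. Section 6 proves global convergence and its converse. Section 7 treats the Potts model, with one probabilistic estimate deferred to Appendix A.

## 2 Applications

### 2.1 Potts and Huber–Potts denoising

Let $D\in\mathbb R^{m\times n}$, $f\in\mathbb R^n$, $\alpha>0$, $\gamma\ge0$, and $\rho(t):=2t-t^2$. Following [1], take $Y=\mathbb R^m$ and
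$$
L(x,y)=\frac1{2\alpha}\|x-f\|^2+\sum_{e=1}^m\rho\big((Dx)_ey_e\big)-\frac\gamma2\|y\|^2 .\tag{2.1}
$$
For $\gamma=0$ this gives $J(x)=\frac1{2\alpha}\|x-f\|^2+\|Dx\|_0$, where $\|\cdot\|_0$ counts non-zero entries. If $D$ is the discrete gradient, this is the anisotropic Potts model, and $\gamma>0$ gives its Huber regularization. The isotropic model, in which the products are replaced by inner products over pixels, is also of the form (1.1).

Write (2.1) as $G(x)+K(x,y)-F^*(y)$. GPDPS with step lengths $\tau_0,\sigma_0$ uses the proximal maps of $G$ and $F^*$. A direct computation gives
$$
\operatorname{prox}_{\tau_0G}(x-\tau_0K_x)=x-\tau L_x,\qquad \operatorname{prox}_{\sigma_0F^*}(y+\sigma_0K_y)=y+\sigma L_y
$$
for $\tau=\tau_0/(1+\tau_0/\alpha)$ and $\sigma=\sigma_0/(1+\gamma\sigma_0)$. Hence GPDPS is the unperturbed Algorithm 1.1.

The linear convergence theorem of [1] assumes a three-point condition with a constant $\xi_x<1/\alpha$. Setting $x'=x$ in that condition gives $K_{xx}(\hat x,\hat y)\ge-\xi_xI$, so $(\hat x,\hat y)$ is a strict saddle point. Our hypothesis on the problem is therefore implied by theirs.

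### 2.2 Rank penalties and quadratic constraints

For a matrix $M$ with $k$ rows, the minimum of $\|I-My\|_F^2$ over matrices $y$ is $k-\operatorname{rank}M$. Hence
$$
\operatorname{rank}M=\max_y\ 2\operatorname{tr}(My)-\|My\|_F^2 .
$$
The sum of a quadratic function and $\operatorname{rank}M(x)$, with $M$ affine in $x$, is thus of the form (1.1).

Next, consider minimizing a quadratic function $q_0$ subject to quadratic constraints $q_j\le0$ or $q_j=0$. Take $L=q_0+\sum_jy_jq_j$, and let $Y$ impose $y_j\ge0$ for the inequalities. A strict saddle point is a Karush–Kuhn–Tucker pair with positive definite Hessian of the Lagrangian. Equivalently, Shor's relaxation has a rank-one solution and a complementary dual solution whose slack matrix has rank $n$.

## 3 Notation and assumptions

We write $u=(x,y)$, and similarly $u^i$ and $\hat u$. Norms of vectors are Euclidean, and those of matrices and derivatives are operator norms. The following assumption holds throughout.

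**Assumption 3.1.** The set $Y\subset\mathbb R^m$ is non-empty, closed, and convex, and $L\in C^2(\mathbb R^n\times\mathbb R^m)$. Each $L(x,\cdot)$ is concave on $Y$, and each $L(\cdot,y)$ is a polynomial of degree at most two.

Let $Q(y):=L_{xx}(\cdot,y)$, and let $\lambda(y)$ be its smallest eigenvalue. A point $\hat u\in\mathbb R^n\times Y$ is *critical* if $L_x(\hat u)=0$ and $\hat y$ maximizes $L(\hat x,\cdot)$ over $Y$. It is a saddle point if and only if, in addition, $\lambda(\hat y)\ge0$. It is a strict saddle point if $\lambda(\hat y)>0$.

**Lemma 3.2.** *If $\hat u$ is critical, then*
$$
J(x)\ge J(\hat x)+\tfrac12\lambda(\hat y)\|x-\hat x\|^2\qquad(x\in\mathbb R^n). \tag{3.1}
$$
*In particular, $\hat x$ is a global minimizer if $\hat u$ is a saddle point, and the unique one if $\hat u$ is strict.*

*Proof.* We have $J(x)\ge L(x,\hat y)=L(\hat u)+\frac12\langle Q(\hat y)(x-\hat x),x-\hat x\rangle$ and $L(\hat u)=J(\hat x)$. ∎

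Fix a reference point $\hat u\in\mathbb R^n\times Y$. The algorithm commutes with translations, so in the proofs we take $\hat u=0$ and write
$$
L(x,y)=a(y)+\langle b(y),x\rangle+\tfrac12\langle Q(y)x,x\rangle .
$$

**Assumption 3.3.** The numbers $R\ge1$ and $\Lambda\ge\max\{2,n,R\}$ are such that $a',a'',b,b',b'',Q,Q',Q''$ have norm at most $\Lambda$ on $\{\|y-\hat y\|\le4R\}$. We set $\mu:=1/\Lambda$.

**Assumption 3.4.** The point $\hat u$ is critical and $\lambda(\hat y)\ge\mu$.

For any $R$, Assumption 3.3 holds for large $\Lambda$. So does Assumption 3.4 if $\hat u$ is a strict saddle point. The step lengths will satisfy
$$
\tau\le\Lambda^{-\nu},\qquad\sigma\le\tau^{20}, \tag{3.2}
$$
where $\nu$ is a sufficiently large absolute constant.

The letter $C$ denotes quantities that are independent of $\tau$ and $\sigma$ and bounded by an absolute power of $\Lambda$. Only finitely many occur, so we can choose $\nu$ such that $C\tau\le1$ for all of them. We use this without further comment.

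## 4 A basic descent estimate

In this section, Assumptions 3.3 and 3.4 and (3.2) hold, and $\hat u=0$. Thus $b(0)=0$, $Q(0)\ge\mu I$, and $a\le a(0)$ on $Y$. Put $R_0:=4\Lambda^2$ and define
$$
\begin{aligned}
c(x,y)&:=\langle b(y),x\rangle+\tfrac12\langle(Q(y)-Q(0))x,x\rangle,\\
W_1(u)&:=\frac{\|y\|^2}{2\sigma}+\frac{\|x\|^2}{2\tau}-c(x,y),\\
W_2(u)&:=W_1(u)+\frac{R_0^2-\|x\|^2}{4\tau},\qquad W:=\min\{W_1,W_2\}.
\end{aligned}
$$
Then $W=W_1$ if $\|x\|\le R_0$, and $W=W_2$ otherwise. We work in the set
$$
\mathcal U:=\{u\in\mathbb R^n\times Y:\ \|y\|\le3R,\ \sigma\|x\|^2\le24R^2\tau\},
$$
in which $x$ may be very large.

Consider one step $u\mapsto u^+$ of Algorithm 1.1 with arbitrary $\|\zeta\|\le1$ and residual $r$. We abbreviate
$$
g:=L_x(u),\quad d:=-\tau g,\quad\tilde x:=x+d,\quad\bar x:=x+2d,\quad k:=y^+-y,\quad\chi:=1+\|x\| .
$$
If $y\in Y$ and $\|y\|\le4R$, then
$$
\|d\|\le C\tau\chi,\qquad\|k\|\le r\le C\sigma\chi^2. \tag{4.1}
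$$
On $\mathcal U$ we also have $\sigma\chi^2\le C\tau$. Hence $r\le C\tau\le1$ and $\|y^+\|\le4R$ there.

**Lemma 4.1.** *For $u\in\mathcal U$,*
$$
W_1(u^+)-W_1(u)\le-\tfrac12\langle(Q(y)+Q(0))x,x\rangle+\frac\mu{16}\|x\|^2-\frac{\|d\|^2}{8\tau}-\frac{\|k\|^2}{4\sigma}, \tag{4.2}
$$
$$
W_2(u^+)-W_2(u)\le-\tfrac12\langle Q(0)x,x\rangle+\tfrac12\langle b(y),x\rangle+\frac\mu{16}\|x\|^2. \tag{4.3}
$$
*If $(0,y')$ is critical and $\|y'\|\le3R$, then (4.2) also holds with $\|y-y'\|$ in place of $\|y\|$ in $W_1$, and $Q(y')$ in place of $Q(0)$ throughout.*

The essential point is that $Q(y)$ does not appear in (4.3).

*Proof.* **Step 1 (dual update).** Test the projection with $0\in Y$. Using the concavity of $L(\bar x,\cdot)$ and the bound $C\chi^2$ on its Hessian, we get
$$
\begin{aligned}
\frac{\|y^+\|^2-\|y\|^2+\|k\|^2}{2\sigma}&\le\langle L_y(\bar x,y),y\rangle+\langle L_y(\bar x,y),k\rangle\\
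&\le L(\bar x,y^+)-L(\bar x,0)+C\chi^2\|k\|^2\\
&\le c(\bar x,y^+)+C\chi^2\|k\|^2 .
\end{aligned}
$$
The last step uses $a(y^+)\le a(0)$. Since $c_x(u)=g-Q(0)x$, we also have
$$
c(\bar x,y^+)-c(\tilde x,y^+)=\langle c_x(x+\tfrac32d,y^+),d\rangle\le-\frac{\|d\|^2}\tau+C\|d\|\big(\|x\|+\|d\|+\chi\|k\|\big).
$$

**Step 2 (primal update).** Expanding the square gives
$$
\frac{\|\tilde x\|^2-\|x\|^2}{2\tau}=-\langle g,x\rangle+\frac{\|d\|^2}{2\tau},\qquad\langle g,x\rangle=c(u)+\tfrac12\langle(Q(y)+Q(0))x,x\rangle. \tag{4.4}
$$
We add this to the estimates of Step 1. Young's inequality and $\sigma\chi^2\le C\tau$ then yield
$$
W_1(\tilde x,y^+)-W_1(u)\le-\tfrac12\langle(Q(y)+Q(0))x,x\rangle+C\tau\|x\|^2-\frac{\|d\|^2}{4\tau}-\frac{3\|k\|^2}{8\sigma}. \tag{4.5}
$$
By (4.4), the corresponding change of $W_2$ exceeds that of $W_1$ by at most
$$
\tfrac12\langle g,x\rangle=\tfrac12\langle b(y),x\rangle+\tfrac12\langle Q(y)x,x\rangle .
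$$
This cancels the term with $Q(y)$ in (4.5).

**Step 3 (perturbation).** For $j=1,2$, the quadratic function $W_j(\cdot,y^+)$ has Hessian of norm at most $2/\tau$. Since $\chi\|k\|\le r+\|x\|$, its gradient at $\tilde x$ has norm at most $C\tau^{-1}(\|x\|+\|d\|+r)$. Adding $r\zeta$ therefore increases it by at most
$$
C\tau^{-1}r(\|x\|+\|d\|+r)\le\tau\|x\|^2+\|d\|^2+C\tau^{-3}r^2\le\tau\|x\|^2+\frac{\|d\|^2}{8\tau}+\frac{\|k\|^2}{8\sigma}.
$$
Here we used $r^2\le2\|k\|^2+2\sigma^2\|d\|^2$ and (3.2). As $C\tau\le\mu/16$, we obtain (4.2) and (4.3).

The argument used only the criticality of the reference point and the bounds of Assumption 3.3. This gives the last assertion. ∎

We call a step from $u$ *outer* if $\|x\|>R_0$, and *inner* otherwise. An inner step is *bad* if $\lambda(y)<-\mu/2$. All other steps, inner or outer, are *good*.

**Corollary 4.2.** *Consider a step from $u\in\mathcal U$.*

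1. *If it is good, then $W(u^+)\le W(u)-\frac\mu{16}\|x\|^2$.*
2. *If it is bad, then $W(u^+)\le W(u)+Cr/(\sigma\tau)$.*
3. *If it is bad and directly follows a good step from a point of $\mathcal U$, then $r\ge\sigma^2\|x\|^2$.*
4. *We have $W(u^+)\ge-C$. If $W(u^+)\le2R^2/\sigma$, then $u^+\in\mathcal U$.*

*Proof.* Since $Q(0)\ge\mu I$ and $\|b(y)\|\le\Lambda$, Lemma 4.1 gives
$$
\begin{aligned}
W_1(u^+)&\le W_1(u)-\tfrac\mu{16}\|x\|^2&&\text{if }\lambda(y)\ge-3\mu/4,\\
W_2(u^+)&\le W_2(u)-\tfrac\mu{16}\|x\|^2&&\text{if }\|x\|\ge R_0/2.
\end{aligned}\tag{4.6}
$$
This proves 1.

On $\{\|x\|\le2R_0,\ \|y\|\le4R\}$, the gradients of $W_1$ and $W_2$ are bounded by $C/\tau$ in $x$ and by $C/\sigma$ in $y$. Moreover, $\|x^+-x\|\le2r/\sigma$. Hence inner steps satisfy
$$
|W_j(u^+)-W_j(u)|\le Cr/(\sigma\tau)\qquad(j=1,2), \tag{4.7}
$$
which proves 2.

For 3, apply (4.1) to the preceding step. If that step was outer, then $\|x\|\ge R_0/2$. If it was inner, then $\lambda(y)\ge-\mu/2-C\sigma\ge-3\mu/4$. In both cases, (4.6) and (4.7) give $r\ge\sigma\tau\|x\|^2/C\ge\sigma^2\|x\|^2$.

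Finally, if $\|y\|\le4R$, then $|c(u)|\le C(1+\|x\|^2)$, and so
$$
W(u)\ge\frac{\|y\|^2}{2\sigma}+\frac{\|x\|^2}{8\tau}-C .
$$
Applied to $u^+$, this proves 4. ∎

## 5 Local escape bounds

The energy $W$ can increase only in bad steps. We now show that the iterates cannot stay long where $L(\cdot,y)$ is non-convex. This section uses Assumption 3.3 and (3.2), but not Assumption 3.4.

For $y^\circ\in Y$ with $\|y^\circ\|\le3R$ and $\lambda(y^\circ)<-\mu/2$, let
$$
\mathcal V(y^\circ):=\{u\in\mathbb R^n\times Y:\ \|y-y^\circ\|\le\tau^2,\ \sqrt\sigma\|x\|\le\tau^2\}.
$$
Let $\mathcal F_i$ be generated by $\zeta^0,\dots,\zeta^{i-1}$. Then $u^i$, $\tilde x^{i+1}$, $y^{i+1}$, and $r_i$ are $\mathcal F_i$-measurable.

**Lemma 5.1.** *Let $i$ be a stopping time, and let $y^\circ$ as above be $\mathcal F_i$-measurable. On the event that $i<\infty$ and $r_i>0$, we have for all $T\in\mathbb N$*
$$
\mathbb P\big(u^{i+1},\dots,u^{i+1+T}\in\mathcal V(y^\circ)\ \big|\ \mathcal F_i\big)\le\frac{e^{-\tau^2T}}{\sqrt\sigma\,r_i}.
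$$

*Proof.* **Step 1 (two trajectories).** Perform one step from each of $u,u'\in\mathcal V(y^\circ)$ with the same $\zeta$. Put
$$
p:=x-x',\qquad q:=(y-y')/\sqrt\sigma,\qquad h:=\|p\|+\|q\|,\qquad Q^\circ:=Q(y^\circ).
$$
On $\mathcal V(y^\circ)$ we have $\sqrt\sigma\chi\le2\tau^2$. The mixed derivative of $L$ is bounded by $C\chi$ and $L_{yy}$ by $C\chi^2$. It follows that
$$
\|g-g'-Q^\circ p\|\le C\tau^2h,\qquad\sqrt\sigma\,\|L_y(\bar x,y)-L_y(\bar x',y')\|\le C\tau^2h .
$$
The projection is non-expansive, so $\|q^+\|\le\|q\|+C\tau^2h$. This in turn gives $|r-r'|\le C\sqrt\sigma h$. Altogether,
$$
\|p^+-(I-\tau Q^\circ)p\|\le C\tau^2h,\qquad\|q^+\|\le\|q\|+C\tau^2h. \tag{5.1}
$$

**Step 2 (an expanding cone).** At most $n-1$ eigenvalues of $Q^\circ$ lie in $[-\mu/2,0]$. This interval therefore contains an open subinterval $(-\beta-\omega,-\beta)$ of length $\omega:=\mu/(2n)$ without eigenvalues. Let $\Pi$ be the spectral projection for the eigenvalues in $(-\infty,-\beta-\omega]$, and set
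$$
h_1:=\|\Pi p\|,\qquad h_2:=\|p-\Pi p\|+\|q\| .
$$
If $h_2\le h_1$, then $h\le2h_1$, and (5.1) gives
$$
h_1^+\ge(1+\tau\beta+\tau\omega-C\tau^2)h_1,\qquad h_2^+\le(1+\tau\beta+C\tau^2)h_1 .
$$
Since $1/\omega\le C$, we conclude that $h_2^+\le h_1^+$ and $h_1^+\ge e^{\tau^2}h_1$.

**Step 3 (probability).** Condition on $\mathcal F_i$ and on $\zeta^{i+1},\zeta^{i+2},\dots$. Let $v$ be an eigenvector of $Q^\circ$ for $\lambda(y^\circ)$, so that $\Pi v=v$. Suppose that two values of $\zeta^i$ differ by a multiple of $v$ and that both lead to the event in question. At time $i+1$ the two trajectories have $h_2=0$. By Step 2, the two values are at distance at most
$$
\ell:=2\tau^2\sigma^{-1/2}r_i^{-1}e^{-\tau^2T}.
$$
By Fubini's theorem, the probability is at most $\ell$ times the ratio of the volumes of the unit balls in $\mathbb R^{n-1}$ and $\mathbb R^n$. This ratio is at most $n/2$, because the ball contains the double cone over its equatorial section. As $n\tau^2\le1$, the claim follows. ∎

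## 6 Convergence estimates

We can now prove the main result.

**Theorem 6.1 (convergence to the global minimizer).** *There is an absolute constant $\nu$ with the following property. Suppose that Assumptions 3.1, 3.3, and 3.4 and the step length conditions (3.2) hold. Let $u^0\in\mathbb R^n\times Y$ be non-critical with $\|x^0-\hat x\|\le R$ and $\|y^0-\hat y\|\le R$. Then, with probability at least $1-\exp(-\sigma^{-1/3})$, Algorithm 1.1 satisfies both of the following.*

1. *The sequence $u^i$ converges to a critical point whose primal component is the unique global minimizer $\hat x$ of $J$.*
2. *For every $\varepsilon\in(0,1]$, we have $\|x^i-\hat x\|\le\varepsilon$ for some*
$$
i\le\Lambda^\nu\sigma^{-1}\big(\varepsilon^{-2}+\log^+(1/r_0)\big).
$$

*Proof.* Take $\hat u=0$. Then $u^0\in\mathcal U$ and $W(u^0)\le R^2/\sigma$.

**Step 1 (excursions).** An *excursion* begins at the first bad step $i_0$ that does not belong to an earlier excursion. Its last step is the first outer step $i_*\ge i_0$ for which
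$$
\|y^{i_*+1}-y^{i_0}\|\ge\tau^2/2\qquad\text{or}\qquad\sqrt\sigma\|x^{i_*}\|>\tau^2. \tag{6.1}
$$
These indices are stopping times, and all steps outside excursions are good.

Consider an excursion such that
$$
u^0,\dots,u^{i_0}\in\mathcal U\qquad\text{and}\qquad W(u^{i_0})\le R^2/\sigma. \tag{6.2}
$$
By Corollary 4.2, this holds for the first excursion. Either $i_0=0$ or step $i_0-1$ is good, so
$$
r_{i_0}\ge\min\{r_0,\ \sigma^2\|x^{i_0}\|^2\}. \tag{6.3}
$$
If $r_{i_0}=0$, then $x^{i_0}=0$ and the sequence is constant from $i_0$ on. In that case assertion 1 holds, and Step 5 applies to the steps before $i_0$. We therefore assume $r_{i_0}>0$.

**Step 2 (inner steps contribute little).** We have $u^{i_0}\in\mathcal V(y^{i_0})$. Let $i_1$ be the first later index with $u^{i_1}\notin\mathcal V(y^{i_0})$. By (4.1), inner steps in $[i_0,i_1)$ have $r_i\le\sigma/\tau$.

For $j\ge1$, let $I_j$ be the first inner step in $[i_0,i_1)$ with $r_i>2^{-j}\sigma/\tau$, if there is one. We call the excursion *regular* if
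$$
i_1-I_j\le3\tau^{-2}(\sigma^{-1/2}+j)\qquad\text{whenever }I_j\text{ exists}. \tag{6.4}
$$
Apply Lemma 5.1 at $I_j$ with $T=\lceil2\tau^{-2}(\sigma^{-1/2}+j)\rceil$. It shows that (6.4) fails for this $j$ with probability at most
$$
2^j\sigma^{-3/2}e^{-2\sigma^{-1/2}-2j}\le e^{-\sigma^{-1/2}-j}.
$$
Hence the excursion is irregular with probability at most $\exp(-\sigma^{-1/2})$.

Suppose that it is regular. Since $I_j=i_0$ for large $j$, the index $i_1$ is finite. Grouping the inner steps by the dyadic size of $r_i$, we obtain
$$
\sum_{i\in[i_0,i_1)\text{ inner}}r_i\le\sum_{j\ge1}2^{1-j}\frac\sigma\tau\cdot3\tau^{-2}(\sigma^{-1/2}+j)\le7\sqrt\sigma\,\tau^{-3}\le7\tau^7. \tag{6.5}
$$

**Step 3 (a regular excursion lowers the energy).** We first check that $i_*\le i_1$. If $\sqrt\sigma\|x^{i_1}\|>\tau^2$, then step $i_1$ is outer and satisfies (6.1). Otherwise $\|y^{i_1}-y^{i_0}\|>\tau^2$. By (6.5), there is then an outer step in $[i_0,i_1)$, and the last one satisfies (6.1).

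By (6.5) and Corollary 4.2, the bad steps of the excursion increase $W$ by at most $C\tau^6/\sigma\le\tau^5/\sigma$ in total. Inductively, $W$ stays below $2R^2/\sigma$, so the iterates stay in $\mathcal U$ and the corollary applies to every step.

Next we claim that
$$
\sum_{i\in[i_0,i_*]\text{ outer}}\|x^i\|^2\ge\tau^4/\sigma .
$$
This is clear under the second alternative of (6.1). Under the first, the outer steps move $y$ by at least $\tau^2/4$ in total. Each of them moves it by at most $C\sigma\|x^i\|^2$, which proves the claim.

The outer steps thus decrease $W$ by at least $\mu\tau^4/(16\sigma)\ge2\tau^5/\sigma$. Hence
$$
W(u^{i_*+1})\le W(u^{i_0})-\tau^5/\sigma,
$$
and (6.2) holds for the next excursion.

Since $W\ge-C$, there cannot be $M:=\lceil2R^2\tau^{-5}\rceil\le\tau^{-6}$ regular excursions. Therefore, with probability at least
$$
1-\tau^{-6}\exp(-\sigma^{-1/2})\ge1-\exp(-\sigma^{-1/3}),
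$$
there are fewer than $M$ excursions and all of them are regular. We work on this event from now on. The bad steps increase $W$ by at most $M\tau^5/\sigma\le C/\sigma$ in total, and so
$$
\sum_{i\text{ good}}\|x^i\|^2\le C/\sigma. \tag{6.6}
$$

**Step 4 (convergence).** Only finitely many steps are bad, so (6.6) gives $x^i\to0$. Eventually all steps are inner and have $\lambda(y^i)\ge-\mu/2$. By (4.2), $W_1(u^i)$ converges and $r_i\to0$. Hence $\|y^i\|$ converges, and $(0,y')$ is critical for every cluster point $y'$ of the bounded sequence $y^i$.

Fix such a $y'$ and $t\in(0,1)$. By concavity, $ty'$ maximizes $L(0,\cdot)$ over $Y$. The function
$$
x\mapsto L(x,ty')-(1-t)L(x,0)-tL(x,y')
$$
is non-negative and vanishes at $0$, so its gradient vanishes there. Thus $(0,ty')$ is critical.

Choose $t$ so small that $\lambda(ty')\ge3\mu/4$. By the last assertion of Lemma 4.1, the energy centered at $(0,ty')$ is eventually non-increasing. Since $x^i\to0$, it follows that $\|y^i-ty'\|$ converges. Together with the convergence of $\|y^i\|$, this shows that $\|y^i-y'\|$ converges. The limit is zero because $y'$ is a cluster point. Lemma 3.2 completes the proof of 1.

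**Step 5 (number of iterations).** We count the steps before the first index with $\|x^i\|\le\varepsilon$. By (6.6), at most $C\sigma^{-1}\varepsilon^{-2}$ of them are good.

The bad ones lie in excursions that have $r_{i_0}\ge\min\{r_0,\sigma^2\varepsilon^2\}$, by (6.3). For such an excursion, $I_j=i_0$ for some
$$
j\le C\big(\sigma^{-1/2}+\varepsilon^{-2}+\log^+(1/r_0)\big).
$$
Its length is bounded by (6.4). Summing over at most $\tau^{-6}$ excursions and using $\tau^{-8}\le\sigma^{-1/2}$ proves 2. ∎

We turn to the converse, first for the perturbed method.

**Proposition 6.2.** *Let $\mathcal B\subset\mathbb R^n\times Y$ be bounded and $\eta>0$. Suppose that $\tau$ is small enough, $\sigma\le\tau^{20}$, and $u^0$ is non-critical. Then, almost surely, Algorithm 1.1 does not converge to a point $\bar u\in\mathcal B$ with $\lambda(\bar y)<-\eta$. If $L$ has no saddle point, then for small enough $\tau$ it almost surely has no limit in $\mathcal B$.*

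*Proof.* Take any reference point. Choose $R$ so that $\mathcal B$ lies within distance $R$ of it, and choose $\Lambda\ge1/\eta$ as in Assumption 3.3. A sequence converging to such a $\bar u$ eventually stays in $\mathcal V(y^\circ)$, with $y^\circ$ taken from a fixed countable dense set of admissible centers. By Lemma 5.1 with $T\to\infty$, this has probability zero unless some $r_i$ vanishes.

Suppose that $i\ge1$ is the first index with $r_i=0$, so that $u^i=\bar u$. Given $\mathcal F_{i-1}$ and $r_{i-1}>0$, the point $y^i$ is fixed and $x^i$ has a density. The set $\{x:L_x(x,y^i)=0\}$ is null if $Q(y^i)\ne0$, so this case also has probability zero.

Finally, limits are critical. If there is no saddle point, then $\lambda$ is bounded above by a negative number on the compact set of critical points in the closure of $\mathcal B$. ∎

For the unperturbed method we obtain an explicit bound, valid for all limits. Let $\Psi$ denote its iteration map $u^i\mapsto u^{i+1}$.

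**Theorem 6.3 (limits of the unperturbed method).** *Let $Y=\mathbb R^m$, let $L$ be a polynomial, and suppose that $\det\Psi'$ does not vanish identically. For almost every $u^0$, if the unperturbed method converges to $\bar u$, then $\bar u$ is critical and*
$$
\lambda(\bar y)\ge-2\|L_{xy}(\bar u)\|\sqrt{\sigma/\tau}-2\sigma\|L_{xy}(\bar u)\|^2. \tag{6.7}
$$

*Proof.* **Step 1 (an unstable eigenvalue).** Limits are fixed points of $\Psi$ and hence critical. At a critical point $\bar u$, write $Q:=Q(\bar y)$, $B:=L_{xy}(\bar u)$, and $P:=-L_{yy}(\bar u)\ge0$. Then
$$
\Psi'(\bar u)(p,q)=\Big(p-\tau(Qp+Bq),\ q+\sigma B^T\big(p-2\tau(Qp+Bq)\big)-\sigma Pq\Big).
$$
For $t>0$, consider the symmetric matrix
$$
H(t):=\frac t\tau I+Q+(1+2t)B\Big(\frac t\sigma I+P\Big)^{-1}B^T .
$$
If $H(t)p=0$ with $p\ne0$, and $q:=(1+2t)(\frac t\sigma I+P)^{-1}B^Tp$, then $(p,q)$ is an eigenvector of $\Psi'(\bar u)$ with eigenvalue $1+t$.

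The smallest eigenvalue of $H(t)$ is positive for large $t$, and it is at most
$$
\lambda(\bar y)+t/\tau+\sigma\|B\|^2/t+2\sigma\|B\|^2 .
$$
If (6.7) fails, this bound is negative for some $t$. By continuity, $\Psi'(\bar u)$ then has an eigenvalue greater than one.

**Step 2 (a null set).** Split $\mathbb R^{n+m}=E_1\oplus E_2$ into the spectral subspaces of $\Psi'(\bar u)$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $\Psi'(\bar u)$ expands $E_1$ by at least $\beta_1$ and $E_2$ by at most $\beta_2$, where $1<\beta_2<\beta_1$.

In a small closed ball around $\bar u$, the cone argument of Lemma 5.1 shows that two orbits whose initial difference is a non-zero element of $E_1$ separate exponentially. Each translate of $E_1$ thus contains at most one point whose orbit stays in the ball. These points form a closed null set.

The interiors of countably many such balls cover all critical points violating (6.7). An orbit converging to one of these points therefore enters one of countably many null sets. The polynomial map $\Psi$ is a local diffeomorphism outside a null set, so preimages of null sets under $\Psi$ are null. ∎

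## 7 The Potts model

We now take $L$ from (2.1). With $z:=Dx$ and componentwise products,
$$
L_x=\frac{x-f}\alpha+2D^T\big((1-zy)y\big),\qquad L_y=2(1-zy)z-\gamma y, \tag{7.1}
$$
and
$$
\lambda(y)=\frac1\alpha-2\|\operatorname{diag}(y)D\|^2. \tag{7.2}
$$
For $S\subset\{1,\dots,m\}$, let $P_S$ be the orthogonal projection onto $\{x:(Dx)_e=0\text{ for }e\notin S\}$. If $\gamma=0$, then (7.1) shows that the primal components of the critical points are exactly the points $P_Sf$.

### 7.1 Limits of the method

Theorem 6.1 applies for every $\gamma\ge0$ as soon as some critical point satisfies $2\alpha\|\operatorname{diag}(\hat y)D\|^2<1$. The next result needs no assumption on the data $f$.

**Corollary 7.1.** *Suppose that $D$ has no zero row, $\tau<\alpha/2$, and $\sigma(\gamma+8\tau\|D\|^2)<1$. Put*
$$
\eta:=4\|D\|\sqrt{\sigma/\tau}+8\sigma\|D\|^2 .
$$
*There is $\eta_0>0$, depending only on $D,f,\alpha,\gamma$, such that the unperturbed method has the following properties for almost every $u^0$.*

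1. *If $\alpha\eta<1$ and $u^i\to\bar u$, then $J(\bar x)\le\big(\frac{1+\alpha\eta}{1-\alpha\eta}\big)^2\min J$.*
2. *If $\gamma=0$, $\eta<\eta_0$, and $u^i\to\bar u$, then $\bar x$ is a global minimizer of $J$.*
3. *If $L$ has no saddle point and $\eta<\eta_0$, then $u^i$ does not converge.*

*Proof.* Take $y=0$ and choose $x$ with $x-2\tau(x-f)/\alpha=0$. At this point, the upper left block of $\Psi'$ is $(1-\tau/\alpha)I$. Its Schur complement is
$$
(1-\sigma\gamma)I-4\tau\sigma(1-\tau/\alpha)^{-1}DD^T>0,
$$
so Theorem 6.3 applies.

At a critical point, (7.1) gives $2(1-z_ey_e)z_ey_e=\gamma y_e^2\ge0$, and so $z_ey_e\in[0,1]$. Hence $L_{xy}=2D^T\operatorname{diag}(1-2zy)$ has norm at most $2\|D\|$. For almost every $u^0$, a limit therefore satisfies $\lambda(\bar y)\ge-\eta$.

Let $x^*$ minimize $J$. By (3.1) and $\|x-f\|^2\le2\alpha J(x)$,
$$
J(\bar x)-J(x^*)\le\frac\eta2\|\bar x-x^*\|^2\le\alpha\eta\Big(\sqrt{J(\bar x)}+\sqrt{J(x^*)}\Big)^2 .
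$$
Rearranging gives 1. Assertion 2 follows because there are only finitely many points $P_Sf$.

For 3, note that critical points satisfy
$$
0=\langle L_x,x\rangle-\langle L_y,y\rangle=\alpha^{-1}\langle x-f,x\rangle+\gamma\|y\|^2,
$$
and hence $\|x\|\le\|f\|$. By (7.2), the critical points with $\lambda(y)\ge-1$ thus form a compact set. If there is no saddle point, then $\lambda$ is bounded above by a negative number on all critical points. ∎

For the discrete gradient we have $\|D\|^2\le8$, so the approximation ratio in assertion 1 does not depend on the size of the image.

### 7.2 The noise threshold

Let $\gamma=0$, and let $D$ take differences along the edges of the grid $\Omega=\{1,\dots,N\}^2$. For $A\subset U\subset\Omega$, let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$. Let $\partial_UA$ consist of those edges in $\partial A$ that have both endpoints in $U$.

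**Assumption 7.2.** For each $N$, the grid is partitioned into connected regions, and $f=x^\natural+s\xi$, where $\xi$ is standard Gaussian and $s>0$. Moreover:

1. There is $\varkappa$, independent of $N$, such that $|\partial A|\le\varkappa|\partial_UA|$ for all regions $U$ and all $A\subset U$ with $|A|\le|U|/2$.
2. Some region contains a square of side at least $\sqrt N$.
3. The image $x^\natural$ is constant on each region, and its values on adjacent regions differ by at least $\Delta$.
4. The parameters, which may depend on $N$, satisfy $\alpha\ge12s^2\log N$ and $\Delta^2/\alpha\to\infty$.

Condition 1 holds for rectangles of bounded aspect ratio; see Appendix A. With such high contrast, estimating the partition is easy. The question here is whether the generalized conjugate has a saddle point, and hence whether the method succeeds.

Let $S^\natural$ be the set of edges between different regions, and let $P:=P_{S^\natural}$. Then $x^\circ:=Pf$ is the image of regional averages. Define the seminorm
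$$
\Theta(\xi):=\min\big\{\|\operatorname{diag}(w)D\|:\ w=0\text{ on }S^\natural,\ D^Tw=\xi-P\xi\big\},
$$
and put $\alpha_N:=\frac12s^2(\mathbb E\,\Theta(\xi))^2$.

**Theorem 7.3 (sharp threshold).** *Under Assumption 7.2, $\alpha_N\asymp s^2(\log N)^{3/2}$ for large $N$, with constants depending only on $\varkappa$. For each fixed $\varepsilon\in(0,1)$, the following hold with probability tending to one as $N\to\infty$.*

1. *The unique global minimizer of $J$ is $x^\circ$.*
2. *If $\alpha\ge(1+\varepsilon)\alpha_N$, then $L$ has a strict saddle point, so Theorem 6.1 applies.*
3. *If $\alpha\le(1-\varepsilon)\alpha_N$, then $L$ has no saddle point, so assertion 3 of Corollary 7.1 applies.*

*Proof.* Lemma A.1 gives the order of $\alpha_N$ and shows that $\Theta(\xi)/\mathbb E\,\Theta(\xi)\to1$ in probability.

**Step 1 (two likely events).** With probability tending to one, all regional averages of $\xi$ are bounded by $3\sqrt{\log N}$ in absolute value. For large $N$ we then have
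$$
|(Dx^\circ)_e|\ge\Delta/2\qquad(e\in S^\natural). \tag{7.3}
$$
Let $S'\supset S^\natural$ have $k\ge1$ additional edges. Then $P_{S'}-P$ is an orthogonal projection of rank at most $k$, and Chernoff's bound gives
$$
\mathbb P\big(\|(P_{S'}-P)\xi\|^2>t\big)\le2^{k/2}e^{-t/4}.
$$
There are at most $(2N^2)^k$ such sets. With probability $1-O(1/N)$, all of them satisfy
$$
\|(P_{S'}-P)\xi\|^2\le12k\log N. \tag{7.4}
$$

**Step 2 (the global minimizer).** Let $x$ be arbitrary, and let $S$ be the support of $Dx$. Put
$$
S':=S\cup S^\natural,\quad k:=|S\setminus S^\natural|,\quad l:=|S^\natural\setminus S|,\quad v:=s(P_{S'}-P)\xi .
$$
Then $P_{S'}f=x^\circ+v$, and both $x$ and $x^\circ$ lie in the range of $P_{S'}$. Hence
$$
\|f-x\|^2-\|f-x^\circ\|^2=\|x^\circ-x+v\|^2-\|v\|^2\ge\tfrac12\|x-x^\circ\|^2-2\|v\|^2 .
$$
By (7.3) and $\|D\|^2\le8$, we have $\|x-x^\circ\|^2\ge l\Delta^2/32$. With (7.4) this gives
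$$
2\alpha\big(J(x)-J(x^\circ)\big)\ge\tfrac14\|x-x^\circ\|^2+l\Big(\frac{\Delta^2}{128}-2\alpha\Big)+k\big(2\alpha-24s^2\log N\big).
$$
The last two terms are non-negative for large $N$, which proves 1.

**Step 3 (the multipliers).** By Lemma 3.2, every saddle point has primal component $x^\circ$. By (7.1), the pair $(x^\circ,y)$ is critical if and only if

- $y_e=1/(Dx^\circ)_e$ on $S^\natural$, and
- $y=sw/(2\alpha)$ off $S^\natural$, for some $w$ admissible in the definition of $\Theta(\xi)$.

Let $m_*$ be the minimum of $\sqrt{2\alpha}\,\|\operatorname{diag}(y)D\|$ over these $y$. Deleting rows does not increase the norm of a matrix. With (7.3) we therefore get
$$
\frac{s\,\Theta(\xi)}{\sqrt{2\alpha}}\le m_*\le\frac{s\,\Theta(\xi)}{\sqrt{2\alpha}}+\frac{8\sqrt\alpha}\Delta .
$$
Thus $m_*=(1+o(1))\sqrt{\alpha_N/\alpha}+o(1)$ in probability. By (7.2), a strict saddle point exists if $m_*<1$, and no saddle point exists if $m_*>1$. This proves 2 and 3. ∎

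## 8 Conclusion

For generalized conjugates that are quadratic in the primal variable and concave in the dual variable, the existence of a strict saddle point is enough for global optimization. With a small dual step and a vanishing random perturbation, GPDPS then converges with high probability to the global minimizer, regardless of the other local minimizers. For the Potts model under Assumption 7.2, this hypothesis holds above a sharp threshold. That threshold exceeds a regularization sufficient for recovering the partition by a factor of order $\sqrt{\log N}$.

We have not treated saddle points that are not strict. We also do not know whether the unperturbed method converges from most starting points when a strict saddle point exists.

## Appendix A Size of the threshold

We use the following theorem of Ding and Wirth [22]. Let $\xi$ be a standard Gaussian field on $\mathbb Z^2$, and write $\xi(A):=\sum_{v\in A}\xi_v$. Then the expected maximum of $\xi(A)/|\partial A|$ over all connected sets $A\subset[-M,M]^2$ containing the origin lies between two positive constant multiples of $(\log M)^{3/4}$ for large $M$.

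For a square $\Omega'$ of side $M$, let
$$
Z(\Omega'):=\max_{\emptyset\ne A\subset\Omega'}\frac{|\xi(A)|}{|\partial A|}.
$$
Both $\xi(A)$ and $|\partial A|$ are additive over connected components, so the maximum is attained at a connected set. Since $|\partial A|\ge4\sqrt{|A|}$, all these maxima are $\frac14$-Lipschitz in $\xi$. By Gaussian concentration, maximizing also over the sign and the root changes the expectation by $O(\sqrt{\log M})$. Hence
$$
\mathbb E\,Z(\Omega')\asymp(\log M)^{3/4}. \tag{A.1}
$$

**Lemma A.1.** *Under conditions 1 and 2 of Assumption 7.2, $\mathbb E\,\Theta(\xi)\asymp(\log N)^{3/4}$ for large $N$, and*
$$
\mathbb P\big(|\Theta(\xi)-\mathbb E\,\Theta(\xi)|>t\big)\le2e^{-t^2/\varkappa^2}\qquad(t>0).
$$

*Proof.* Define $\Theta_\infty$ like $\Theta$, with $\|w\|_\infty$ in place of $\|\operatorname{diag}(w)D\|$. The rows of $D$ have norm $\sqrt2$, and $\|D\|\le\sqrt8$. Therefore
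$$
\sqrt2\,\Theta_\infty\le\Theta\le\sqrt8\,\Theta_\infty .
$$
The max-flow min-cut theorem gives
$$
\Theta_\infty(\xi)=\max_{U\text{ region}}\ \max_{A\subset U,\ 0<|A|\le|U|/2}\frac{|(\xi-P\xi)(A)|}{|\partial_UA|}.
$$
As $|\partial_UA|\ge4\sqrt{|A|}/\varkappa$, the seminorm $\Theta$ is $(\varkappa/\sqrt2)$-Lipschitz. Gaussian concentration yields the tail bound.

Let $\Gamma:=\max_U|\xi(U)|/\sqrt{|U|}$. Then $\mathbb E\,\Gamma=O(\sqrt{\log N})$, and $|(P\xi)(A)|\le\Gamma|\partial A|/4$ whenever $A$ lies in a region. Take a square $\Omega'$ of side $\lfloor\sqrt N/2\rfloor$ in the region from condition 2. It occupies at most half of that region, so
$$
Z(\Omega')-\Gamma/4\le\Theta_\infty(\xi)\le\varkappa\big(Z(\Omega)+\Gamma/4\big).
$$
The claim now follows from (A.1). ∎

Finally, we verify condition 1 for a rectangle $U$ with sides $n_1\le n_2$. Let $A\subset U$ with $|A|\le|U|/2$.

If $A$ contains no full row or column, then every row or column meeting $A$ contains an edge of $\partial_UA$. Hence $|\partial A|\le3|\partial_UA|$.

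Otherwise, suppose that $A$ contains a full row; columns are treated in the same way. Then every column meets $A$, and at most half of the columns are full. Thus $|\partial_UA|\ge n_1/2$, and
$$
|\partial A|\le|\partial_UA|+2(n_1+n_2)\le(5+4n_2/n_1)\,|\partial_UA| .
$$
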